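# Multimodal Dictionaries Are Learnable at the Parametric Rate Exactly When the Sparsity Is Below the Total Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many active atoms multimodal dictionary learning can tolerate. In the sparse Bayesian model of Fedorov and Rao, modalities of dimensions $N_1,\dots,N_J$ have separate dictionaries and coefficients, and share only an $s$-sparse vector of variances. We treat the noise and the prior on the variances as unknown. For generic, sufficiently overcomplete dictionaries, we prove that error $L^{-1/2}$ from $L$ samples is attainable in the local minimax sense if and only if $s<N_1+\dots+N_J$. Below this limit, moment matching needs no initial guess for generic priors and, with two modalities, for all priors with densities and exponential tails. At and above the limit, no finite set of moments determines the dictionaries, and the Fisher information vanishes. In particular, there are sparsity levels at which the full set of modalities can be learned at this rate and no proper subset can.

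## I. Introduction

Multimodal dictionary learning rests on the belief that observing a source in several ways improves the model learned for each of them. Fedorov and Rao [1] formalized the coupling between modalities by

$$
y_j=D_jx_j+v_j,\qquad x_j\mid\gamma\sim\mathsf N(0,\operatorname{diag}\gamma),\qquad j\in[J],\tag{1}
$$

where $D_j\in\mathbb R^{N_j\times M}$, the $v_j$ are independent Gaussian noise vectors, and the $x_j$ are independent given $\gamma$. Each sample $y=(y_1,\dots,y_J)$ has its own $\gamma$, with at most $s$ nonzero entries.

They asked whether joint learning has provable benefits. Their answer [1, Theorem 7] reduces the number of noiseless data points sufficient for uniqueness from $J(s+1)\binom Ms$ to $(Js+1)\binom Ms$. It assumes $s<\operatorname{spark}(D_j)/2$ for every $j$, so each dictionary could already be learned alone. Existing guarantees have at least one of three limitations when applied to (1).

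- **L1.** The signals must lie in proper subspaces. Once $s\ge\max_jN_j$, the signals with any one support fill the whole space, even after the modalities are stacked.
- **L2.** The noise must be absent or small.
- **L3.** The sources must be independent, or many samples must share one $\gamma$.

Next, we review the closest work. Aharon, Elad and Bruckstein [2] and Hillar and Sommer [3] prove uniqueness under the spark condition. Georgiev, Theis and Cichocki [4] reach $s=N_j-1$, and Garfinkle and Hillar [5] allow bounded noise and few supports. These results need no coefficient distribution, but they exhibit L1 and L2. Chakraborty and Nguyen [6] identify noisy mixtures of nonparametric measures on proper affine subspaces, which leaves L1.

Overcomplete independent component analysis [7] and covariance-domain dictionary learning [8] permit more active sources than sensors, at the cost of L3. Finally, (1) is an infinite mixture of centered Gaussians. Identifiability has been studied for finite mixtures of this kind [9] and for univariate infinite location-scale mixtures with prescribed support [10]. In our problem the support of the mixing measure is itself the unknown.

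### A. Contributions

Let $N=N_1+\dots+N_J$. Our guarantees are free of L1–L3.

1. We prove global uniqueness for $s<N$, under an explicit rank condition, for generic priors (Theorem 1). For two modalities, we prove it for all priors with densities (Theorem 2).
2. For $s<N$, we prove that finitely many moments determine the dictionaries with Lipschitz stability (Theorem 3).
3. We prove that this fails for $s\ge N$, and that no estimator then attains the parametric rate (Theorem 4).

### B. On the Origin of the Method

The subspaces that are missing from the data reappear in the differential equations satisfied by its characteristic function. The use of differential equations to detect sums of functions of few variables goes back to Ostrowski [11]. Related ideas occur in web geometry [12] and in arithmetic circuit lower bounds [13]. We pass from subspaces to atoms by counting, in the spirit of [3]. We pass from uniqueness to stability by compactness, as is customary for mixtures [14].

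## II. Proposed Approach

Fix $1\le s<M$. We allow $v_j\sim\mathsf N(0,C_j)$ with any unknown $C_j\succeq0$. The columns $d_j^m$ of $D_j$ are normalized by $\sum_j\|d_j^m\|_2^2=1$, since a common scale can be absorbed into $\gamma[m]$. For $u=(u_1,\dots,u_J)$, define

$$
q_0(u)=\tfrac12\sum_ju_j^TC_ju_j,\qquad q_m(u)=\tfrac12\sum_j\langle d_j^m,u_j\rangle^2,
$$

$$
q_\gamma=\sum_{m\in[M]}\gamma[m]q_m,\qquad Q_\gamma=q_0+q_\gamma .
$$

The pairing $\langle\cdot,\cdot\rangle$ is bilinear, also for complex vectors.

The parameter $\theta=(q_0,\dots,q_M)$ determines the noise covariances and every column up to sign. A *model* is a pair $(\theta,\pi)$, where $\pi$ is any probability measure on the nonnegative vectors with at most $s$ nonzero entries. The characteristic function of $y$ is

$$
\varphi(u)=\int e^{-Q_\gamma(u)}\,d\pi(\gamma).\tag{2}
$$

Let $\operatorname{dist}(\theta,\theta')$ be the minimum of the Euclidean distance $\|\theta-\theta'\|$ over relabelings of the atoms. Throughout, $S$ and $S'$ denote $s$-element subsets of $[M]$, and $q_S=(q_m)_{m\in S}$.

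**Assumption 1.** The true prior has finite moments of all orders and equals $\sum_S\pi_S$, where each $\pi_S$ is a nonzero measure with a density on $\mathbb R_+^S$.

Thus every support occurs, as in [1]. The support probabilities and densities are unknown, and the active variances may be arbitrarily dependent. Competing models need not satisfy any of our assumptions.

### A. Inference Procedure

Let $\Psi_k$ be the vector of moments of $y$ of order at most $2k$, and let $\hat\Psi_k$ be its empirical version from $L$ independent samples. *Moment matching* returns the parameter of a model minimizing $\|\Psi_k-\hat\Psi_k\|$ to within $1/L$. For measurability, it searches a countable set of models whose moment vectors are dense.

Let $\mathcal U_\rho$ contain the models with $\|\theta'-\theta\|\le\rho$ and $(1-\rho)\pi\le\pi'\le(1+\rho)\pi$. An estimator *attains the parametric rate at* $(\theta,\pi)$ if, for some $\rho>0$,

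$$
\lim_{A\to\infty}\limsup_{L\to\infty}\sup_{(\theta',\pi')\in\mathcal U_\rho}
\Pr\nolimits_{\theta',\pi'}\Big(\operatorname{dist}(\hat\theta_L,\theta')>A/\sqrt L\Big)=0.\tag{3}
$$

### B. How does joint learning overcome L1?

Differentiating the integrand of (2) brings down the vector

$$
\nabla Q_\gamma(u)=\nabla q_0(u)+\sum_m\gamma[m]g_m(u),\qquad g_m(u)=\big(\langle d_j^m,u_j\rangle d_j^m\big)_{j\in[J]}.
$$

Up to a shift, this is an $s$-sparse combination in dimension $N$ whose coefficients are the same in every modality. It therefore lies in a union of proper affine subspaces whenever $s<N$. The vector is never observed, but we will show that $\varphi$ determines the subspaces.

Call $a\in\mathbb C^N$ *regular* if any $s+1$ of $g_1(a),\dots,g_M(a)$ are linearly independent.

**Assumption 2.** The true dictionaries have a regular point.

This can be checked at one random $a$. For $J=1$ it says $s+1<\operatorname{spark}(D_1)$. It holds for almost every $\boldsymbol D=(D_1,\dots,D_J)$ when $s<N$ (Lemma 2).

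## III. Analysis

We first treat uniqueness, then stability, and finally the converse. All proofs are in the Appendix. The exceptional null sets of dictionaries below depend on neither the prior nor the noise.

Write $\mu_\beta=\int\gamma^\beta d\pi_S$. Call $\pi_S$ *recursive* if there are finitely many polynomials $r_\kappa$, $\kappa\in\mathbb N^S$, not all zero, with

$$
\sum_\kappa r_\kappa(\beta)\mu_{\beta+\kappa}=0\qquad\text{for all }\beta\in\mathbb N^S.\tag{4}
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let no $\pi_S$ be recursive. Then every model with the same moments as the true one has $\operatorname{dist}(\theta,\theta')=0$.*

A log-normal law with nonsingular log-covariance $B$ is not recursive. Indeed, $\mu_{\beta+\kappa}/\mu_\beta$ is a constant multiple of $e^{\beta^TB\kappa}$, and distinct exponentials are independent over the polynomials.

Moreover, mixing any $\pi_S$ with weight $t$ of such a law gives a nonrecursive measure for all but countably many $t\in[0,1]$. To see this, bound the degrees and shifts in (4). The resulting linear system is affine in $t$ and injective at $t=1$, so it is injective for all but finitely many $t$. In this sense the hypothesis is generic.

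The proof applies to arbitrary nonzero positive semidefinite forms $q_m$. It therefore covers the atom-to-subspace model of [1], where $d_1^m$ is paired with a group $\mathscr T^m$ of columns of $D_2$. It identifies $\sum_{i\in\mathscr T^m}d_2^i(d_2^i)^T$, so the ambiguity noted in [1] is the only additional one.

Familiar priors such as the Gamma are recursive. For two modalities, the condition can be removed.

**Theorem 2.** *Let $J=2$, $s<N$ and $M\ge2s$. For almost every $\boldsymbol D$, under Assumption 1, every model giving the same distribution of $y$ has $\operatorname{dist}(\theta,\theta')=0$. The moment condition in Assumption 1 is not needed.*

If $\int e^{c\|\gamma\|}d\pi<\infty$ for some $c>0$, the moments of $y$ determine its distribution. Theorem 2 then also gives uniqueness from moments. The next result covers recursive priors for any number of modalities.

**Theorem 3.** *Let $J\ge2$ and $s<N$. For almost every $\boldsymbol D$, under Assumption 1, there is an integer $k$ such that*

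$$
\operatorname{dist}(\theta',\theta'')\le k\,\|\Psi_k'-\Psi_k''\|\tag{5}
$$

*for any two models whose moment vectors are within $1/k$ of the true $\Psi_k$ and whose parameters are within $1/k$ of $\theta$. If the true moments of all orders determine $\theta$ up to relabeling, the restriction on the parameters can be dropped.*

For the converse, let $W=\sum_jN_j(N_j+1)/2$.

**Theorem 4.** *Let $J\ge1$, $s\ge N\ge2$, $M\ge W$ and $C_j\succ0$. For almost every $\boldsymbol D$, under Assumption 1:*

*(a) For each $k$, every $\theta'$ sufficiently close to $\theta$ admits a prior with exactly the true $\Psi_k$.*

*(b) Let $\theta_t$ come from any smooth curve of dictionaries, with $\theta_0=\theta$ and fixed noise. For every $\eta>0$ there is a bounded $h$ with $\int h\,d\pi=0$ such that, for small $t$, the laws of $y$ under $(\theta_t,(1+th)\pi)$ and $(\theta,\pi)$ are within Hellinger distance $\eta|t|$.*

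*(c) No estimator attains the parametric rate at $(\theta,\pi)$.*

Part (b) says that the unknown prior removes all Fisher information, even about a single column. Together, these results locate the limit.

**Corollary 1.** *Let $J\ge2$, $M\ge W$ and $C_j\succ0$. For almost every $\boldsymbol D$ and every prior satisfying Assumption 1, the parametric rate is attainable at $(\theta,\pi)$ if and only if*

$$
s<N_1+\dots+N_J.
$$

*In that case, moment matching of sufficiently high order attains it when restricted to a small fixed neighborhood of $\theta$. No restriction is needed if no $\pi_S$ is recursive, or if $J=2$, $M\ge2s$ and $\pi$ has an exponential moment. The positive statements need neither $M\ge W$ nor $C_j\succ0$.*

## IV. Discussion

Any subset of the modalities is itself an instance of (1). Suppose that all $N_j\ge2$ and

$$
N-\min_jN_j\le s<N.
$$

In the setting of Corollary 1, all the dictionaries can then be learned jointly at the parametric rate. By Theorem 4, no proper subset of the modalities can learn even its own dictionaries at that rate.

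For example, take three modalities of dimension $20$ and $M\ge630$. The guarantee of [1] covers $s\le10$. One modality fails from $s=20$, any two fail from $s=40$, and all three succeed up to $s=59$.

The failure can be complete. Suppose $s\ge W$ and each $\pi_S$ has compact support in the open orthant. Generic forms $q_S$ then span all block-diagonal quadratic forms. For any nearby dictionaries there are linear maps $T_S$, close to the identity, with $q'_{T_S\gamma}=q_\gamma$. Transporting $\pi_S$ by $T_S$ reproduces the law of $y$ exactly. For such priors, one two-dimensional modality is unidentifiable at $s=3$, whereas $J$ of them tolerate $s=2J-1$.

Several questions remain open. We do not prove global uniqueness for recursive priors when $J\ge3$. For $N\le s<W$, we do not decide whether slower consistent estimation is possible. We give no explicit bound on $k$, and no guarantee on running time or on the EM algorithm of [1].

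## V. Conclusion

Modalities that share only their coefficient variances pool their dimensions in full. For generic, sufficiently overcomplete dictionaries, the largest sparsity compatible with the parametric rate is $N_1+\dots+N_J-1$. Joint learning therefore works in regimes where learning from fewer modalities provably does not.

## Appendix

### A. Two geometric lemmas

Consider an array of vectors $e_{m,\epsilon}$, where $m\in[M]$ and $\epsilon$ takes $c\in\{1,2\}$ values. A *selection* is a set of entries with distinct indices $m$.

**Lemma 1.** *Suppose every $s$-selection of $e$, together with any one further entry, is linearly independent. If $c=2$, suppose $M\ge2s$. Let $e'$ be an array of the same shape such that each span of an $s$-selection of $e$ is the span of an $s$-selection of $e'$. Then distinct $s$-selections of $e'$ have distinct spans, and every entry of $e'$ is a nonzero multiple of an entry of $e$.*

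*Proof.* The spans for $e$ are distinct and $s$-dimensional. The two arrays have equally many selections, so the correspondence is bijective. An entry $v$ of $e'$ is therefore nonzero and lies in at least $c^{s-1}\binom{M-1}{s-1}$ of these spans. Suppose it is parallel to no entry of $e$.

Let $T$ be a selection of $e$ of size less than $s$ whose span misses $v$. At most one extension of $T$ by one entry spans $v$. Indeed, two such extensions would both span $\operatorname{span}(T,v)$, contrary to independence.

If $c=1$, draw $s$ entries in random order. The first does not span $v$, so the final span misses $v$ with probability at least

$$
\prod_{t=2}^s\Big(1-\frac1{M-t+1}\Big)=\frac{M-s}{M-1}>1-\frac sM .
$$

This contradicts the count above.

If $c=2$, each $s$-selection spanning $v$ contains at least two $(s-1)$-selections that miss it. The number spanning $v$ is thus at most $2^{s-2}\binom M{s-1}<2^{s-1}\binom{M-1}{s-1}$, again a contradiction. ∎

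Let $\mathcal B_S=\{a\in\mathbb C^N:q_S(a)=0\}$.

**Lemma 2.** *Let $s<N$. Almost every $\boldsymbol D$ satisfies Assumption 2. If $J\ge2$, then for almost every $\boldsymbol D$ and every $S$, a quadratic form vanishing at all regular points of $\mathcal B_S$ belongs to $\operatorname{span}q_S$.*

*Proof.* Both properties are invariant under scaling of atoms, so it suffices to prove them for generic $\boldsymbol D\in\mathbb C^{NM}$.

Fix $a$ with every block nonzero, and put $t_j^m=\langle d_j^m,a_j\rangle$. Where all $t_j^m\ne0$, the map $\boldsymbol D\mapsto(g_m(a))_m$ is finite-to-one, because the block $t_j^md_j^m$ pairs with $a_j$ to give $(t_j^m)^2$. Its image is therefore dense in $\mathbb C^{NM}$. This proves the first claim.

For the same $a$, the set $\{\boldsymbol D:q_S(a)=0\}$ has pure dimension $NM-s$. Its subset where some $t_j^m=0$ has smaller dimension, since $t_j$ does not divide $\sum_it_i^2$ when $J\ge2$. The rest maps finite-to-one into the linear space defined by $\langle g_m,a\rangle=0$, $m\in S$, which also has dimension $NM-s$. In a generic tuple of that space any $s+1$ vectors are independent, because at most $s\le N-1$ of them are confined to a hyperplane. Thus the dictionaries for which $a$ is a nonregular point of $\mathcal B_S$ form a set of dimension less than $NM-s$.

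The nonzero $a$ with a zero block form a set of dimension at most $N-1$, and each still imposes $s$ independent conditions on $\boldsymbol D$. Altogether, the pairs $(\boldsymbol D,a)$ with $a\in\mathcal B_S\setminus\{0\}$ nonregular have dimension less than $NM+N-s$. For generic $\boldsymbol D$, the nonregular part of $\mathcal B_S$ therefore has dimension less than $N-s$.

Every component of $\mathcal B_S$ has dimension at least $N-s$, so regular points are dense in $\mathcal B_S$. Hence $(q_S)$ is a complete intersection whose Jacobian has full rank at a point of every component. Such an ideal is radical [15, Theorem 18.15]. Its degree-two part is $\operatorname{span}q_S$. ∎

### B. Separating the supports

We work with formal power series in $u$ and integrate them coefficientwise. For a nonzero operator $P=\sum c_{\alpha\beta}u^\alpha\partial^\beta$, let $\deg P$ be the largest $|\alpha|+|\beta|$ that occurs. Its symbol is

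$$
\sigma_P(u,\xi)=\sum_{|\alpha|+|\beta|=\deg P}c_{\alpha\beta}u^\alpha(-\xi)^\beta .
$$

Symbols multiply under composition. Define

$$
\mathcal E(a,\xi)=\{f:\ Pf=0\text{ for some }P\text{ with }\sigma_P(a,\xi)\ne0\}.
$$

We use one standard fact about this algebra of operators [16, Chapter 11]. Each finitely generated module $\mathcal N$ has a characteristic variety, and

$$
\operatorname{Ch}\mathcal N=\operatorname{Ch}\mathcal N'\cup\operatorname{Ch}(\mathcal N/\mathcal N')
$$

for every submodule $\mathcal N'$. For the module generated by $f$, this variety is the common zero set of the symbols of the operators annihilating $f$. Consequently, **$\mathcal E(a,\xi)$ is closed under sums, differentiation and multiplication by polynomials.**

Put $\Lambda_S(a)=\operatorname{span}\{g_m(a):m\in S\}$ and $\mathcal A_S(a)=\nabla q_0(a)+\Lambda_S(a)$. The next lemma holds for every model, including degenerate competitors.

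**Lemma 3.** *Suppose the rank of $(g_m(u))_{m\in S}$ attains its maximum at $u=a$.*

*(i) If $v$ annihilates $\Lambda_S(a)$, there is a homogeneous polynomial vector field $X$ with $X(a)=v$ and $Xq_m=0$ for $m\in S$.*

*(ii) If $\xi\notin\mathcal A_S(a)$, then $e^{-q_0}G(q_S)\in\mathcal E(a,\xi)$ for every formal series $G$.*

*Proof.* Choose a minor $\Delta$ of maximal size with $\Delta(a)\ne0$. Solve $\langle X,g_m(u)\rangle=0$ by Cramer's rule, giving the free coordinates their values in $v$. The equations outside the minor hold because the rank is maximal. Multiplying by $\Delta(u)/\Delta(a)$ proves (i).

For (ii), choose such a $v$ with $\langle v,\nabla q_0(a)-\xi\rangle\ne0$. The operator $X+(Xq_0)$ annihilates $e^{-q_0}G(q_S)$, and its symbol is $\langle X(u),\nabla q_0(u)-\xi\rangle$. ∎

The central step is a converse for the true model.

**Lemma 4.** *Let Assumption 1 hold and let $a$ be regular. Suppose that $\pi_S$ is not recursive or that $a\in\mathcal B_S$. Let $r(u,\gamma)$, $\gamma\in\mathbb C^S$, be a polynomial, homogeneous in $u$, with $r(a,\cdot)\not\equiv0$. Then*

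$$
\int r(u,\gamma)e^{-Q_\gamma(u)}d\pi_S\notin\mathcal E(a,\xi)\qquad\text{for every }\xi\in\mathcal A_S(a).
$$

*Proof.* Let $P$ annihilate the integral, and write $P(re^{-Q_\gamma})=pe^{-Q_\gamma}$. The polynomial $p$ has degree at most $n=\deg P+\deg_ur$ in $u$. Its part of degree $n$ is

$$
p_n(u,\gamma)=\sigma_P(u,\nabla Q_\gamma(u))\,r(u,\gamma).
$$

It suffices to show that $p_n(a,\cdot)\equiv0$, since $\sigma_P(a,\cdot)$ then vanishes on $\mathcal A_S(a)$. We know that

$$
\int p(u,\gamma)e^{-q_\gamma(u)}d\pi_S=0.\tag{6}
$$

*Case 1: $\pi_S$ is not recursive.* The forms $q_S$ are algebraically independent, because their gradients are independent at $a$. Among the monomials of degree at most $n$, choose a maximal family $b_i$ that is linearly independent over $\mathbb C[q_S]$. For some nonzero $e\in\mathbb C[q_S]$ and polynomials $f_i$,

$$
ep=\sum_ib_i(u)f_i(q_S(u),\gamma).
$$

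Put $G_i(z)=\int f_i(z,\gamma)e^{-\langle\gamma,z\rangle}d\pi_S$. By (6), $\sum_ib_iG_i(q_S)=0$. Each homogeneous part of this identity is a linear relation over $\mathbb C[q_S]$, so every $G_i=0$.

Write $f_i=\sum c_{\alpha\omega}z^\alpha\gamma^\omega$. When all entries of $\beta$ are large, the coefficient of $z^\beta$ in $G_i$ gives

$$
\sum_{\alpha,\omega}(-1)^{|\alpha|}c_{\alpha\omega}\frac{\beta!}{(\beta-\alpha)!}\,\mu_{\beta-\alpha+\omega}=0.
$$

For each shift $\omega-\alpha$, the falling factorials are linearly independent polynomials in $\beta$. After translating $\beta$, this is a nontrivial recurrence (4) unless $f_i=0$. Hence $p=0$.

*Case 2: $a\in\mathcal B_S$.* The map $q_S$ is a submersion at $a$. It therefore has an analytic local section $\psi$, with $\psi(0)=a$ and $q_S(\psi(z))=z$. Substitute $u=\lambda\psi(z/\lambda^2)$, for which $q_S(u)=z$, into each homogeneous part of (6).

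The part of degree $t$ has order at least $(t-n)/2$ in $z$. We may thus sum the parts in $\mathbb C[\lambda,\lambda^{-1}][[z]]$ and obtain

$$
\int p\big(\lambda\psi(z/\lambda^2),\gamma\big)e^{-\langle\gamma,z\rangle}d\pi_S=0.
$$

The coefficient of $\lambda^n$ is $\int p_n(a,\gamma)e^{-\langle\gamma,z\rangle}d\pi_S$. So $p_n(a,\cdot)$ is orthogonal to every polynomial, and in particular $\int|p_n(a,\gamma)|^2d\pi_S=0$. Since $\pi_S$ has a nonzero density, $p_n(a,\cdot)\equiv0$. ∎

### C. Proof of Theorem 1

Split the competing prior into measures $\pi'_{S'}$ on the closed orthants $\mathbb R_+^{S'}$. Equality of moments means

$$
\sum_S\int e^{-Q_\gamma}d\pi_S=\sum_{S'}\int e^{-Q'_\gamma}d\pi'_{S'}.\tag{7}
$$

Take a regular $a$ at which every family $(g'_m)_{m\in S'}$ has its maximal rank. Such points form a nonempty Zariski-open set. The true spaces $\mathcal A_S(a)$ are distinct and $s$-dimensional, and the competing ones have dimension at most $s$.

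Suppose some $\mathcal A_S(a)$ equals no $\mathcal A'_{S'}(a)$. Choose $\xi\in\mathcal A_S(a)$ outside all the other spaces. By Lemma 3, every other term of (7) lies in $\mathcal E(a,\xi)$. The term for $S$ then lies there too, contradicting Lemma 4 with $r=1$.

Thus each $\mathcal A_S(a)$ equals some $\mathcal A'_{S'}(a)$. In particular,

$$
\nabla(q_0-q_0')(a)\in\bigcap_S\Lambda_S(a)=\{0\}.
$$

This holds for generic $a$, so $q_0=q_0'$.

By Lemma 1, each $g'_m(a)$ is parallel to some $g_i(a)$. The map $m\mapsto i$ is injective, since distinct selections have distinct spans. One permutation serves a Zariski-dense set of points $a$, and we relabel it as the identity. Euler's identity $\langle a,g_m(a)\rangle=2q_m(a)$ now gives $q_m\nabla q'_m=q'_m\nabla q_m$ on that set, and hence everywhere. So $q'_m/q_m$ is constant, and the normalization makes it $1$. ∎

### D. Proof of Theorem 2

For a block-diagonal form $q$, put $\tilde q(u)=q(u_1,0)-q(0,u_2)$. With $e_{m,\pm}=(d_1^m,\pm d_2^m)$,

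$$
\tilde q_m(u)=\tfrac12\langle e_{m,+},u\rangle\langle e_{m,-},u\rangle.
$$

Almost every $\boldsymbol D$ satisfies the independence hypothesis of Lemma 1. Indeed, each set in question has $s+1\le N$ vectors and contains at most one pair $e_{m,+},e_{m,-}$.

The function $\varphi(\sqrt{t_1}u_1,\sqrt{t_2}u_2)$ is the joint Laplace transform of $Q_\gamma(u_1,0)$ and $Q_\gamma(0,u_2)$. The law of $y$ therefore determines $\chi(u)=\int e^{i\tilde Q_\gamma(u)}d\pi$ for real $u$. For real vectors $a,b$ and $\tau>0$,

$$
\tilde Q_\gamma(\sqrt\tau\,a+b/\sqrt\tau)=\tau\tilde Q_\gamma(a)+\langle\nabla\tilde Q_\gamma(a),b\rangle+\tilde Q_\gamma(b)/\tau.
$$

For real $c$, Wiener's averaging argument and dominated convergence give

$$
\lim_{T\to\infty}\frac1T\int_1^Te^{-ic\tau}\chi(\sqrt\tau\,a+b/\sqrt\tau)\,d\tau
=\int_{\{\tilde Q_\gamma(a)=c\}}e^{i\langle\nabla\tilde Q_\gamma(a),b\rangle}d\pi.
$$

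Hence the two models have the same measure $\nu_{a,c}$, defined as the law of $\nabla\tilde Q_\gamma(a)$ restricted to the event $\tilde Q_\gamma(a)=c$.

Let $V$ be the span of a selection $\{e_{m,\epsilon_m}:m\in S\}$. Choose $a\in V^\perp$ with $\langle e_{m,-\epsilon_m},a\rangle\ne0$ for all $m\in S$. Such points are dense in $V^\perp$. Set $c=\tilde q_0(a)$. For $m\in S$ we have $\tilde q_m(a)=0$, and $\nabla\tilde q_m(a)$ is a nonzero multiple of $e_{m,\epsilon_m}$. So $\nu_{a,c}$ dominates a nonzero absolutely continuous measure on $\nabla\tilde q_0(a)+V$.

For the competitor, $\nu_{a,c}$ is carried by affine images of the finitely many sets $\{\gamma\in\mathbb R^{S'}:\tilde Q'_\gamma(a)=c\}$. One image must equal $\nabla\tilde q_0(a)+V$. By dimension, the corresponding set is all of $\mathbb R^{S'}$. Thus $\tilde q_0'(a)=\tilde q_0(a)$, the forms $\tilde q'_m$, $m\in S'$, vanish at $a$, and their gradients span $V$. Each of these gradients is a multiple of $e'_{m,+}$ or $e'_{m,-}$. So $V$ is spanned by a selection of $e'$.

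Lemma 1 and the normalization now show that each $q'_m$ is one of the true forms. No two coincide, because distinct selections have distinct spans.

Finally, $\tilde q_0-\tilde q_0'$ vanishes on every $V^\perp$, and hence on its complexification. The substitution $u_2\mapsto iu_2$ shows that $q_0-q_0'$ vanishes on every $\mathcal B_S$. By Lemma 2 it lies in $\bigcap_S\operatorname{span}q_S$. This intersection is zero, since any $s+1$ of the forms are independent. ∎

### E. Proof of Theorem 3

Let $\mathcal R_l(\theta)$ be the span of the degree-$l$ monomials in $q_1,\dots,q_M$ that involve at most $s$ distinct forms. Choose $\boldsymbol D$ as in Lemma 2 and such that every $\mathcal R_l(\theta)$ has the largest dimension possible among dictionaries. This excludes a null set. By maximality of rank, if $\theta_k\to\theta$, any limit of elements of $\mathcal R_l(\theta_k)$ belongs to $\mathcal R_l(\theta)$.

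*Step 1: compactness.* Suppose (5) fails for every $k$, for models $(\theta'_k,\pi'_k)$ and $(\theta''_k,\pi''_k)$. In any model, Jensen's inequality gives

$$
\int\Big(\sum_j\operatorname{tr}C_j+\|\gamma\|_1\Big)^l d\pi\le\mathbb E\|y\|_2^{2l}.
$$

So the noise covariances, and the prior moments of each fixed order, are eventually bounded. Split each prior over the closed orthants. Along a subsequence, the parameters converge and the pieces converge weakly, together with their moments.

Both limiting models have the true moments. Their parameters equal $\theta$ after relabeling, either by the restriction in the theorem or by uniqueness. Let $\bar\pi_S$ be the limit of $\pi'_{k,S}$. Then

$$
\sum_S\int e^{-q_\gamma}d(\bar\pi_S-\pi_S)=0.\tag{8}
$$

*Step 2: linearization.* Put $\delta_k=\|\theta'_k-\theta''_k\|>0$. Along a further subsequence,

$$
(\theta'_k-\theta''_k)/\delta_k\to(\dot q_0,\dots,\dot q_M)\ne0.
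$$

By the normalization, $\dot q_m$ has trace zero for $m\ge1$. Put $\dot Q_\gamma=\dot q_0+\sum_m\gamma[m]\dot q_m$. In each fixed degree, omitting $k$ on the forms,

$$
\frac{e^{q_0''}(\varphi'_k-\varphi''_k)}{\delta_k}
=\frac1{\delta_k}\int e^{-q''_\gamma}d(\pi'_k-\pi''_k)-\sum_S\int\dot Q_\gamma e^{-q_\gamma}d\bar\pi_S+o(1).
$$

The left side tends to zero because (5) fails. The degree-$2l$ part of the first term on the right lies in $\mathcal R_l(\theta''_k)$. Passing to the limit gives formal series $G_S$ with

$$
\sum_S\Big(\int\dot Q_\gamma e^{-q_\gamma}d\bar\pi_S-G_S(q_S)\Big)=0.\tag{9}
$$

*Step 3: isolating one support.* Fix $S$ and a regular $a\in\mathcal B_S$. Choose $\xi\in\Lambda_S(a)$ outside every other $\Lambda_{S'}(a)$, and write $\mathcal E=\mathcal E(a,\xi)$. We apply Lemmas 3 and 4 with $q_0=0$. In (8) and (9), all terms with $S'\ne S$ lie in $\mathcal E$, so the terms for $S$ do too.

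In particular $H(q_S)\in\mathcal E$, where $H(z)=\int e^{-\langle\gamma,z\rangle}d(\bar\pi_S-\pi_S)$. Let $\Delta$ be an $s\times s$ minor of $(g_m)_{m\in S}$ with $\Delta(a)\ne0$. The chain rule and Cramer's rule give $\Delta\cdot(\partial_mH)(q_S)\in\mathcal E$. Since $\sigma_{P\Delta}=\sigma_P\Delta$, also $(\partial_mH)(q_S)\in\mathcal E$.

As $\dot Q_\gamma$ is affine in $\gamma$, we may therefore replace $\bar\pi_S$ by $\pi_S$ modulo $\mathcal E$:

$$
\int\dot Q_\gamma e^{-q_\gamma}d\pi_S-G_S(q_S)\in\mathcal E.
$$

For $m\in S$ we have $\langle a,g_m(a)\rangle=2q_m(a)=0$. Lemma 3 thus supplies $X$ with $X(a)=a$ and $Xq_S=0$. Applying $X$ removes $G_S$ and gives

$$
\int(X\dot Q_\gamma)e^{-q_\gamma}d\pi_S\in\mathcal E.
$$

Lemma 4 forces $0=(X\dot Q_\gamma)(a)=2\dot Q_\gamma(a)$ for all $\gamma\in\mathbb C^S$.

This holds at every regular point of $\mathcal B_S$. By Lemma 2, $\dot q_0$ and the $\dot q_m$, $m\in S$, lie in $\operatorname{span}q_S$. Intersecting over $S$ gives $\dot q_0=0$ and $\dot q_m\in\operatorname{span}q_m$. The trace condition then gives $\dot q_m=0$, a contradiction. ∎

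### F. Proof of Theorem 4

Call a function *block-even* if it is even in each modality separately.

**Lemma 5.** *If $s\ge N$ and $M\ge W$, then for almost every $\boldsymbol D$ and every $l$, the space $\mathcal R_l(\theta)$ contains all block-even forms of degree $2l$.*

*Proof.* For each $l$ this is a Zariski-open rank condition, so one example suffices. Use atoms confined to a single modality. Up to scale, take the forms $x^2$ for each coordinate $x$, and $(x+z)^2$ for each pair of distinct coordinates in one modality. There are $W$ of them.

In degree $2l$, the spaces $\mathbb R[x^2,z^2]$ and $\mathbb R[x^2,(x+z)^2]$ each have dimension $l+1$. At $x=1$, a common element is invariant under $z\mapsto-z$ and $z\mapsto-2-z$. It is then periodic, hence constant. The sum of the two spaces thus has dimension $2l+1$ and contains every binary form of degree $2l$.

In a block-even monomial, pair the coordinates with odd exponents within each modality. Decompose the factor for each pair as above, and expand. Each resulting term uses at most two forms per pair and one per unpaired coordinate, so at most $N\le s$ forms. ∎

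*Proof of (a).* Map a bounded function $h$ to $\int he^{-Q_\gamma}d\pi$, truncated at degree $2k$. This map is onto the block-even polynomials of degree at most $2k$. Indeed, a functional vanishing on its image vanishes on the truncation of $e^{-Q_\gamma}$ for $\pi$-almost every $\gamma$. That truncation is polynomial in $\gamma$, so the functional vanishes for all $\gamma\in\mathbb R^S$. It therefore vanishes on the truncation of every $e^{-q_0}\mathcal R_l(\theta)$, and is zero by Lemma 5.

Choose a finite-dimensional space of bounded functions on which the map is bijective. It remains bijective for $\theta'$ near $\theta$. The change in moments is then cancelled by an $h$ with $\|h\|_\infty<1$. The measure $(1+h)\pi$ is positive, and the equation in degree zero gives it mass one.

*Proof of (b).* We first show that a block-even $f\in L^2$ with $\mathbb E[f(y)\mid\gamma]=0$ is zero. Let $p_\gamma$ be the Gaussian density of $y$ given $\gamma$, and let $\Sigma_\gamma$ be its covariance.

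Fix $S$. The strictly positive $\gamma\in\mathbb R^S$ with $\int|f|p_\gamma<\infty$ and $\int fp_\gamma=0$ have positive Lebesgue measure. Choose a density point $\gamma^*$ among them. The set

$$
\Omega=\{\gamma\in\mathbb R^S:0\prec\Sigma_\gamma\prec\Sigma_{\gamma^*}\}
$$

is open and convex. It contains the box $0\le\gamma<\gamma^*$, because generically the columns indexed by $S$ span each $\mathbb R^{N_j}$. Domination by $|f|p_{\gamma^*}$ shows that $\int fp_\gamma$ is analytic on $\Omega$. It vanishes on a set of positive measure, hence identically.

Now differentiate at $\gamma=0$, using $\partial p_\gamma/\partial\gamma[m]=q_m(\partial_y)p_\gamma$. Doing this for all $S$ and applying Lemma 5 gives $\int f\,r(\partial_y)p_0=0$ for every block-even polynomial $r$. For the remaining monomials $r$, the same holds by parity. So all moments of $fp_0$ vanish. Since $\Sigma_0\prec\Sigma_{\gamma^*}$, this function has exponential moments, and hence $f=0$.

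It follows that the functions $\mathbb E[h(\gamma)\mid y]$, with $h$ bounded, are dense in block-even $L^2$.

Let $\ell(\gamma,y)$ be the score at $t=0$ of the conditional Gaussian density along $\theta_t$. Take a bounded $h$ of mean zero. Under $(\theta_t,(1+th)\pi)$, the joint density of $(\gamma,y)$ has a continuously differentiable square root. Its Fisher information is finite and continuous, because $C_j\succ0$ and $\mathbb E\|\gamma\|^2<\infty$. Such a family is differentiable in quadratic mean [17, Lemma 7.6], here with score $h+\ell$.

This property passes to marginals, with the score replaced by its conditional expectation [17, Lemma 25.34]. The $L^2$ distance between the square roots of the two densities of $y$ is therefore

$$
\tfrac12|t|\,\big\|\mathbb E[h+\ell\mid y]\big\|_{L^2}+o(t).
$$

The function $\mathbb E[\ell\mid y]$ is block-even with mean zero. By density, some bounded $h$ makes the norm smaller than $\eta$, and centering $h$ does not increase it.

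*Proof of (c).* Choose a curve $\theta_t$ with nonzero velocity. Generically the $q_m$ are distinct, so $\operatorname{dist}(\theta_t,\theta)\ge c|t|$ for some $c>0$ and small $t$. Given $A$, apply (b) with $\eta=c/(6A)$, and put $t=3A/(c\sqrt L)$.

For large $L$, both models lie in $\mathcal U_\rho$, and their parameters are more than $2A/\sqrt L$ apart. The total variation distance between their $L$-sample laws is at most $\sqrt L\,\eta t=1/2$. Every estimator thus errs by more than $A/\sqrt L$ with probability at least $1/4$ under one of them. This contradicts (3). ∎

### G. Proof of Corollary 1

Necessity is Theorem 4(c). For sufficiency, take $k$ from Theorem 3; any larger $k$ also works. For small $\rho$, the models in $\mathcal U_\rho$ have parameters and moment vectors within $1/(2k)$ of the true ones. Their moments of order $4k$ are uniformly bounded.

Under such a model, Chebyshev's inequality gives $\|\hat\Psi_k-\Psi'_k\|=O_P(L^{-1/2})$, uniformly over $\mathcal U_\rho$. Restrict moment matching to parameters within $1/k$ of $\theta$. The fitted moment vector is within $2\|\hat\Psi_k-\Psi'_k\|+1/L$ of $\Psi'_k$, so (5) gives (3). In the two stated cases, Theorems 1 and 2 give uniqueness from moments, and the restriction is unnecessary. ∎
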